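# Deterministic Parallelization of Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known parallel Boosting algorithm divides the number of training rounds by $R$ using roughly $t=e^{O(dR)}\ln(1/\delta)$ weak-learner calls per round. Here $d$ is the VC-dimension of the weak hypotheses and $\delta$ is the failure probability. The exponential is known to be necessary, but existing lower bounds leave open whether randomness is needed at all. We prove that the factor $\ln(1/\delta)$ is necessary until it nearly reaches the number $m$ of training samples. We also show that it can be capped there: for all $d\le(\ln m)^{0.49}$, we give a deterministic algorithm with $t=m^{1+o(1)}e^{O(dR)}$, whereas a union bound over the unknown hypothesis set costs $m^{d}$. For fixed $d$ and a fixed small advantage, the round complexity of deterministic large-margin Boosting therefore falls from $\Theta(\ln m)$ to a constant as $t$ grows from $m^{0.99}$ to $m^{1.01}$.

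## 1 Introduction

Boosting builds an accurate classifier out of many mediocre ones. AdaBoost (Freund and Schapire, 1997) does so by repeatedly calling a base learner, each time shifting weight towards the samples on which earlier answers erred. It flips no coins, and it succeeds on every training set. However, each call must wait for the previous one.

Karbasi and Larsen (2024), Lyu, Wu and Yang (2024), and da Cunha, Høgsgaard and Larsen (2024) studied how much of this waiting can be traded for parallel work, and the last of these papers found the optimal exchange rate. The algorithm attaining it trains the base learner on random subsamples. It can therefore fail, and its work bound grows without limit as the allowed failure probability tends to zero.

In this paper we determine how far that dependence can be improved. We first recall the framework.

**Weak-to-Strong Learning.** Let $c\colon\mathcal X\to\{-1,1\}$ be an unknown concept, and write $\mathcal L_D(h)=\Pr_{x\sim D}[h(x)\ne c(x)]$. A *$\gamma$-weak learner* answers a query distribution $Q$ with a hypothesis $h\in\mathcal H$ satisfying $\mathcal L_Q(h)\le 1/2-\gamma$. The set $\mathcal H$ has VC-dimension at most $d$.

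A *weak-to-strong learner* receives $m$ labelled samples $S=(x_1,\dots,x_m)$ from an unknown distribution $\mathcal D$. It queries distributions supported on $S$ and outputs a classifier. It knows $d$ and $\gamma$, but not $\mathcal H$.

A *linear classifier* is a function $g=\sum_j\alpha_jh_j$ with $h_j\in\mathcal H$ and $\sum_j|\alpha_j|=1$. Its *margin* on $x$ is $c(x)g(x)$. By the bound of Breiman (1999), as stated in da Cunha et al. (2024, Theorem 2.2), with probability at least $1-\delta$ over $S$, every linear classifier whose margins on $S$ are all at least $\gamma/8$ satisfies

$$\mathcal L_{\mathcal D}(\operatorname{sign} g)=O\left(\frac{d\ln^2m+\ln(1/\delta)}{\gamma^2m}\right).\tag{1}$$

**Parallel Weak-to-Strong Learning.** A learner has *parallel complexity* $(p,t)$ if it makes at most $p$ rounds of at most $t$ simultaneous queries. We call it a *$\delta$-reliable booster* if, for every training set and every $\gamma$-weak learner as above, it finds a linear classifier with all margins at least $\gamma/8$ with probability at least $1-\delta$ over its own coins. Deterministic boosters correspond to $\delta=0$. Quantifying over all training sets matters here, since a random training set can itself serve as a source of coins.

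Deterministic boosters were known at the two ends of the tradeoff. AdaBoost has complexity $(O(\gamma^{-2}\ln m),1)$, and Karbasi and Larsen (2024) obtain $(1,m^{O(d/\gamma^2)})$ by enumerating all small subsamples. Lyu et al. (2024) used random subsamples to reach intermediate values of $p$. Improving on their bound, da Cunha et al. (2024, Theorem 2.1) gave, for every $R\in\mathbb N$, a $\delta$-reliable booster with

$$p=\left\lceil\frac{\ln m}{\gamma^2R}\right\rceil\qquad\text{and}\qquad t=e^{O(dR)}\cdot\ln\frac{\ln m}{\delta\gamma^2}.\tag{2}$$

They also proved that the factor $e^{\Omega(dR)}$ is needed, unless $p\ge\min\{\exp(\Omega(d)),\Omega(\gamma^{-2}\ln m)\}$ or $t\ge\exp(\exp(\Omega(d)))$. This lower bound, like the earlier ones, concerns the expected loss. It is consistent with a deterministic booster having $t=e^{O(dR)}$.

**Our Contributions.** We first show that the last factor of (2) can be replaced by roughly $m$, with no failure probability. Let

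$$\Delta=d\cdot\min\{d,\sqrt{\ln m}\}\cdot(\ln\ln m)^3.$$

**Theorem 1.1.** *Let $m\ge16$, $d,R\in\mathbb N$ and $0<\gamma<1/2$. Algorithm 1 is a deterministic booster with parallel complexity*

$$p=\left\lceil\frac{\ln m}{\gamma^2R}\right\rceil\qquad\text{and}\qquad t=m\cdot e^{O(dR+\Delta)},$$

*and its output has all margins at least $\gamma$. Under the stronger promise $|\mathcal H|\le2^d$, the term $\Delta$ can be dropped.*

Our second result shows that the factor $\ln(1/\delta)$ cannot be avoided. It holds for i.i.d. training sets and arbitrary output classifiers.

**Theorem 1.2.** *There is a universal constant $C$ with the following property. Let $0<\gamma\le1/C$, $2/m\le\varepsilon\le1/C$ and $0<\delta\le1/16$. Suppose that a randomized weak-to-strong learner with parallel complexity $(p,t)$ has loss below $\varepsilon$ with probability at least $1-\delta$, for every distribution, concept and $\gamma$-weak learner of VC-dimension at most $d$.*

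1. *If $d\ge C$, $R\in\mathbb N$ and $pR\le\min\{\ln(1/\varepsilon)/(C\gamma^2),\,e^{d/C}\}$, then $t\ge e^{dR/C}\ln(1/\delta)$.*
2. *If $d\ge1$ and $p\le\ln(1/\varepsilon)/(C\gamma)$, then $pt\ge\ln(1/\delta)/(2\ln(1/\gamma))$.*

By (1), a deterministic booster learns with failure probability nearly exponentially small in $m$. This gives the counterpart of Theorem 1.1.

**Corollary 1.3.** *For each $0<\alpha<1$ there is a constant $C_\alpha$ with the following property. Let $\gamma\le1/C$, $d\ge1$, $m\ge(d/\gamma)^{C_\alpha}$ and $0\le\delta\le1/32$. Consider a $\delta$-reliable booster with parallel complexity $(p,t)$.*

1. *If $d\ge C$, $R\in\mathbb N$ and $pR\le\min\{\alpha\ln m/(2C\gamma^2),\,e^{d/C}\}$, then $t\ge\frac12e^{dR/C}\min\{\ln(1/\delta),\,m^{1-\alpha}\}$.*
2. *If $\delta=0$ and $p\le\alpha\ln m/(2C\gamma)$, then $t\ge m^{1-\alpha}$.*

To compare the bounds, suppose in addition that $d\ge C\ln(\gamma^{-2}\ln m)$ and $8C/\alpha\le R\le\gamma^{-2}\ln m$. Then the least $t$ for which a $\delta$-reliable booster with $\lceil\ln m/(\gamma^2R)\rceil$ rounds exists satisfies

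$$e^{\Omega(\alpha dR)}\min\{\ln(1/\delta),\,m^{1-\alpha}\}\ \le\ t\ \le\ e^{O(dR)}\min\{\ln(1/\delta),\,m\,e^{O(\Delta)}\}.$$

The factor $e^{O(\Delta)}$ is $m^{o(1)}$ when $d\le(\ln m)^{0.49}$. It is absorbed by $e^{O(dR)}$ when $R\ge\sqrt{\ln m}\,(\ln\ln m)^3$. It is absent when $|\mathcal H|\le2^d$, a condition that the instances behind part 1 satisfy. When $d$ is large, $R$ is small and only the VC-dimension is bounded, a gap of $e^{O(\Delta)}$ remains.

For fixed $d$ and $\gamma\le 1/C$, there is a threshold at $t\approx m$. A deterministic booster with $t<m^{1-\alpha}$ needs $\Omega(\alpha\ln m/\gamma)$ rounds, while $t=m^{1+\alpha}$ allows $O(d/(\alpha\gamma^2))$ rounds for large $m$. With randomness, (2) achieves the latter already at $t=m^\alpha$.

**Other Related Work.** Long and Servedio (2013) rule out any speedup for boosters whose queries have a restricted form. Alon et al. (2023) reduce the number of sequential calls by giving up voting classifiers, and Prairie and Tan (2026) do so by restricting the concept class. Gaps between randomized and deterministic parallel query complexity are known for specially constructed functions (Carolan et al., 2024). Deterministic constructions of $\varepsilon$-approximations (Chazelle and Matoušek, 1996; Goodrich and Ramos, 1997) inspect the set system, which a booster cannot do.

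## 2 Upper Bound

We write $U_A$ for the uniform distribution on a multiset $A$. For distributions $D,Q$ on a finite set $\Omega$ and a class $\mathcal F\subseteq\{-1,1\}^\Omega$, let

$$\|D-Q\|_{\mathcal F}=\max_{f\in\mathcal F}|\langle D-Q,f\rangle|\le\|D-Q\|_1.$$

We often use that composing a class with a fixed map into its domain cannot increase its VC-dimension. Other standard facts are collected in Appendix A.

The analysis of da Cunha et al. (2024) rests on the observation that a random subsample from $P$ has some chance of approximating any distribution close to $P$ in KL divergence. We ask for one list of queries that does this for all nearby distributions and all classes at once.

**Definition.** A family $\mathcal Q$ of distributions on $\Omega$ is a *$(d,\varepsilon,\rho)$-cover* for $P$ if the following holds. For every class $\mathcal F$ of VC-dimension at most $d$ and every $D$ with $\mathrm{KL}(D\|P)\le\rho$, some $Q\in\mathcal Q$ satisfies $\|D-Q\|_{\mathcal F}\le\varepsilon$.

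Our algorithm combines covers with the entropy projections of totally corrective Boosting (Warmuth, Liao and Rätsch, 2006). For a hypothesis $h$, put $f_h(i)=c(x_i)h(x_i)$. The class $\{f_h:h\in\mathcal H\}$ has VC-dimension at most $d$, and an answer $h$ to a query $Q$ satisfies $\langle Q,f_h\rangle\ge2\gamma$.

> **Algorithm 1: Deterministic parallel Boosting**
>
> 1. Let $\mathcal P_1$ be the set of all distributions on $[m]$.
> 2. For $j=1,2,\dots$, as long as $\mathcal P_j\neq\emptyset$:
>    - Let $D_j$ minimize $\mathrm{KL}(D\|U_{[m]})$ over $D\in\mathcal P_j$.
>    - Query, in parallel, all members of a $(d,\gamma/2,\gamma^2R)$-cover for $D_j$.
>    - Let $\mathcal P_{j+1}=\{D\in\mathcal P_j:\langle D,f_h\rangle\le\gamma\text{ for every answer }h\}$.
> 3. Return the convex combination of the answers with the largest minimum margin.

Theorem 1.1 follows from a bound on the size of covers.

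**Theorem 2.1.** *Let $m\ge16$, $d,R\in\mathbb N$ and $0<\varepsilon\le1$. Every distribution on $[m]$ has a $(d,\varepsilon,\varepsilon^2R)$-cover of size $m\,e^{O(dR+\Delta)}$. Size $m\,e^{O(dR)}$ suffices if only classes of cardinality at most $2^d$ must be handled.*

*Proof of Theorem 1.1.* Fix in advance, for each distribution, a cover from Theorem 2.1 with parameters $\gamma/2$ and $4R$. This gives the bound on $t$.

If $\mathrm{KL}(D\|D_j)\le\gamma^2R$, some answer of round $j$ has $\langle D,f_h\rangle\ge2\gamma-\gamma/2$, so $D\notin\mathcal P_{j+1}$. Whenever $\mathcal P_{j+1}$ is nonempty, Fact A.2(a) therefore gives

$$\mathrm{KL}(D_{j+1}\|U_{[m]})-\mathrm{KL}(D_j\|U_{[m]})\ge\mathrm{KL}(D_{j+1}\|D_j)>\gamma^2R.$$

Divergences from $U_{[m]}$ lie in $[0,\ln m]$, so the loop ends within $p$ rounds. At that point, every distribution $D$ has $\langle D,f_h\rangle>\gamma$ for some answer $h$. By the minimax theorem, some convex combination of the answers has all margins at least $\gamma$. ∎

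A first attempt at Theorem 2.1 is to fix the coins of the randomized algorithm by a union bound, in the manner of Adleman (1978). Let $\Phi_d(M)=\sum_{j\le d}\binom Mj$.

**Lemma 2.2.** *For $0<\varepsilon\le1$, every distribution on $M$ points has a $(d,\varepsilon,\rho)$-cover of size*

$$e^{O(1+d\rho/\varepsilon^2)}\,M\,\bigl(\Phi_d(M)+\ln(1/\varepsilon)\bigr).$$

*For classes of cardinality at most $2^d$, the term $\Phi_d(M)$ may be replaced by $2^d$.*

With $M=m$ this loses about $m^d$. Better counting cannot help, as each of the $2^{\binom md}$ families of $d$-element sets has VC-dimension at most $d$. We will apply Lemma 2.2 only after shrinking the domain.

The cost of shrinking depends on the accuracy. Our next lemma lets us assume that $1/\varepsilon=O(R)$, however small $\gamma$ is. It keeps most of each query equal to $P$ and approximates only a correction.

**Lemma 2.3.** *Suppose $\beta=2\varepsilon R\le1$. If $\mathcal Q$ is a $(d,\frac1{4R},\frac1{2R})$-cover for $P$, then $\{(1-\beta)P+\beta Q:Q\in\mathcal Q\}$ is a $(d,\varepsilon,\varepsilon^2R)$-cover for $P$.*

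We prove Lemmas 2.2 and 2.3 in Appendix B, and now describe how to shrink the domain $G=\mathbb F_2^r$, where $r\ge2$.

Fix an integer $a\ge1$. For each affine subspace $A\subseteq G$ of dimension $r'\ge a$, put $s=\lfloor r'/a\rfloor$ and fix an affine identification of $A$ with $\mathbb F_2^{a\times s}\times\mathbb F_2^{r'-as}$. To *cut* $A$, draw a uniform $\lambda\in\mathbb F_2^a$ with $\lambda_1=1$ and a uniform $y\in\mathbb F_2^s$, and keep

$$\{(X,x')\in A:\ X^{\mathsf T}\lambda=y\}.$$

For each $\lambda$, these sets partition $A$ into $2^s$ equal parts.

Starting from $W_0=G$, cut repeatedly until the dimension is below $a$. This produces $W_0\supset\dots\supset W_L=:W$. The dimensions are not random, and each cut removes at least a $1/(2a)$ fraction of the dimension. Hence $L\le\min\{r,\,2a\ln r+1\}$. The subspace $W$ is generated by at most $r+aL$ random bits, and $\mathbb E\,U_W=U_G$.

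Fix $0<\eta\le1/2$, and say that $W$ *misjudges* $f$ if $|\langle U_W-U_G,f\rangle|>\eta$.

**Lemma 2.4.** *Let $\mathcal F\subseteq\{-1,1\}^G$ have VC-dimension at most $d$, and let $W^1,\dots,W^k$ be independent copies of $W$. The probability that a single $f\in\mathcal F$ is misjudged by all $k$ copies is at most $(r/\eta)^{O(d+k)}\,2^{-ak/2}$.*

The proof is a ghost-sample argument in the spirit of Vapnik and Chervonenkis (1971). Its ghost points are rank-one perturbations of a matrix, as in the short code graph of Barak et al. (2012).

*Proof.* Put $\theta=\eta/r$. If $W^i$ misjudges $f$, one of its cuts changes the average of $f$ by more than $\theta$. At the cost of a factor $r^k$, fix the index of this cut for each $i$.

Condition on the subspaces $A_1,\dots,A_k$ just before these cuts. Let $B_i\subset A_i$ be the subspace just after the cut, given by $(\lambda_i,y_i)$. We must bound the probability of

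$$\mathcal E=\{\exists f\in\mathcal F\ \forall i:\ |\langle U_{B_i}-U_{A_i},f\rangle|>\theta\}.$$

Independently for each $i$, draw a uniform point $(X_i,x_i')\in B_i$ and a uniform vector $z_i$ of the same length as $y_i$. Define

$$\phi_i(b)=(X_i+bz_i^{\mathsf T},\,x_i'),\qquad b\in\mathbb F_2^a.$$

Given $\lambda_i,y_i,z_i$, the point $\phi_i(b)$ is uniform on the part of $A_i$ labelled $y_i+(\lambda_i\cdot b)z_i$. Given only $\lambda_i,y_i$, it is thus uniform on $B_i$ if $\lambda_i\cdot b=0$, and uniform on $A_i$ otherwise. Writing $\widehat g(\lambda)=\mathbb E_b[g(b)(-1)^{\lambda\cdot b}]$, we obtain for every $f$

$$\mathbb E\bigl[\widehat{f\circ\phi_i}(\lambda_i)\bigm|\lambda_i,y_i\bigr]=\tfrac12\langle U_{B_i}-U_{A_i},f\rangle.$$

Fix cuts for which $\mathcal E$ holds, and a witness $f$. Fourier coefficients have absolute value at most $1$. Hence each event $|\widehat{f\circ\phi_i}(\lambda_i)|>\theta/4$ has conditional probability at least $\theta/4$, and these events are conditionally independent. Therefore $\Pr[\mathcal E]\le(4/\theta)^k\Pr[\mathcal E']$, where

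$$\mathcal E'=\{\exists f\in\mathcal F\ \forall i:\ |\widehat{f\circ\phi_i}(\lambda_i)|>\theta/4\}.$$

Now reverse the order of conditioning. Since $y_i$ is uniform, the point $(X_i,x_i')$ is uniform on $A_i$ whatever the value of $\lambda_i$. So given $\phi_1,\dots,\phi_k$, the vectors $\lambda_i$ are still independent, each uniform on $2^{a-1}$ values.

Apply Fact A.1(c), with radius $\theta/32$, to the law of $\phi_i(b)$ for uniform $i$ and $b$. This gives a set $\mathcal F'$ of size $(1/\theta)^{O(d)}$ that does not depend on the $\lambda_i$.

Suppose $f$ witnesses $\mathcal E'$, and let $f'\in\mathcal F'$ be its representative. By Markov's inequality, for at least $k/2$ indices $i$ the functions $f\circ\phi_i$ and $f'\circ\phi_i$ differ on at most a $\theta/16$ fraction of inputs. For these indices, $|\widehat{f'\circ\phi_i}(\lambda_i)|>\theta/8$. By Parseval's identity, at most $64/\theta^2$ coefficients of $f'\circ\phi_i$ are that large. Thus

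$$\Pr[\mathcal E']\le(1/\theta)^{O(d)}\cdot2^k\cdot\bigl(128\,\theta^{-2}2^{-a}\bigr)^{k/2}.$$

Multiplying by $r^k(4/\theta)^k$ proves the lemma. ∎

Lemma 2.4 involves only $k$ subspaces at a time, so we can combine many subspaces while paying for the seeds of only $k$.

**Lemma 2.5.** *Let $1\le k\le d$ and $2k/\eta\le2^r$. There is a random multiset $V$ in $G$, of fixed size at most $k\,(r/\eta)^{O(d/k)}$, that takes at most*

$$2^{kr}\exp\bigl(O((d^2/k)\ln^3(r/\eta))\bigr)$$

*values. It satisfies $\mathbb E\,U_V=U_G$, and $\mathbb E\|U_V-U_G\|_{\mathcal F}\le5\eta$ for every $\mathcal F$ of VC-dimension at most $d$.*

*Proof.* Let $n=\lceil k/\eta\rceil\le2k/\eta$. Evaluate a random polynomial of degree less than $k$ over the field of size $2^{r+aL}$ at $n$ distinct points. Use the values as seeds for $n$ copies of $W$, which are then $k$-wise independent. Let $V$ be their multiset union.

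Take $a=\lceil C'(d/k)\ln(r/\eta)\rceil$ for a large constant $C'$. Apply Lemma 2.4 and a union bound over the $\binom nk\le(2e/\eta)^k$ sets of $k$ copies. With probability at least $1-\eta$, every $f\in\mathcal F$ is misjudged by fewer than $k$ copies. In that case $\|U_V-U_G\|_{\mathcal F}\le\eta+2k/n\le3\eta$. The remaining case adds at most $2\eta$ to the expectation.

Finally, $|V|\le n2^a$, and there are $2^{k(r+aL)}$ polynomials, where $L=O(a\ln r)$. ∎

Lemma 2.5 approximates only the uniform distribution, whereas Theorem 2.1 concerns an unknown $D$ in a KL ball. To connect them, we give each point of $G$ a short, fixed list of expander neighbours. We show that every $D$ in the ball is close to the result of choosing a uniform point and then, by a rule depending on $D$, one of its neighbours. Lemma 2.5 handles the first choice. Lemma 2.2, applied to the neighbours of $V$, handles the second. The details are in Appendix B.3.

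## 3 Overview of the Lower Bound

We outline the argument here and give the full proofs in Appendix C.

The earlier lower bounds hide a random concept behind $p$ layers of random hypotheses. If layer $i$ can answer all queries of round $i$, the learner finds out little about the labels outside its training set. In the instance of da Cunha et al. (2024), which builds on that of Lyu et al. (2024), a layer fails on a given query with probability $\pi=e^{-\Omega(dR)}$. A union bound then works as long as $pt\pi<1$.

We need to go far beyond this range, to where the learner almost surely defeats the layers. Our starting point is that making a hypothesis correct on one more sample helps it on every query. The events that a layer answers the individual queries are therefore positively correlated. By Harris's inequality, the layers survive with probability at least $(1-\pi)^{pt}$, however the learner coordinates its queries.

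Conditioning on such a rare event could distort what the learner knows about the unseen labels. To avoid this, we expose all predictions outside the training set first, and apply Harris's inequality only to the randomness inside it. Every learner then fails with probability at least $\frac14(1-\pi)^{pt}$, which gives part 1 of Theorem 1.2.

For part 2 we run the same argument on a variant of the nested-set instance of Karbasi and Larsen (2024). Replacing its random predictions by constant ones brings the VC-dimension down to one, regardless of the number of rounds.

## 4 Conclusion

The confidence factor in parallel Boosting is inherent until it nearly reaches the size of the training set, and up to the factor $e^{O(\Delta)}$ it stops growing there.

Two questions remain. We do not know whether the term $d\sqrt{\ln m}$ in $\Delta$ is necessary for large $d$ and small $R$. Also, we count only calls to the weak learner and obtain our covers by the probabilistic method, so we make no claim about running time. It would be useful to construct covers of the same size efficiently.

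## A Auxiliary Results

**Fact A.1.** Let $\mathcal F$ be a class of VC-dimension at most $d$ on $M$ points, let $D$ be a distribution on these points, and let $0<\varepsilon\le1$.

- **(a)** (Sauer, 1972.) $|\mathcal F|\le\Phi_d(M)\le(M+1)^d$. If $M\le dB$ with $B\ge1$, then $\Phi_d(M)\le(eB)^d$.
- **(b)** (Talagrand, 1994; Li et al., 2001.) There is a universal $C_1$ such that, for $n\ge C_1d/\varepsilon^2$, a sample $T\sim D^n$ satisfies $\|U_T-D\|_{\mathcal F}\le\varepsilon$ with probability at least $1/2$.
- **(c)** (Haussler, 1995.) There is $\mathcal F'\subseteq\mathcal F$ of size at most $e(d+1)(2e/\varepsilon)^d$ such that every $f\in\mathcal F$ differs from some $f'\in\mathcal F'$ on $D$-mass at most $\varepsilon$.

**Fact A.2.** Let $P$ and $D$ be distributions on a finite set $\Omega$.

- **(a)** (Csiszár, 1975.) If $P$ minimizes $\mathrm{KL}(\cdot\|U_\Omega)$ over a closed convex set containing $D$, then $\mathrm{KL}(D\|U_\Omega)\ge\mathrm{KL}(D\|P)+\mathrm{KL}(P\|U_\Omega)$.
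- **(b)** If $D(E)\ge1/2$, then $P(E)\ge\frac14e^{-2\mathrm{KL}(D\|P)}$. Indeed, data processing gives $\mathrm{KL}(D\|P)\ge D(E)\ln(1/P(E))-\ln2$.

**Claim A.3.** *Let $\psi(w)=w\ln w-w+1\ge0$. The ratio $\psi(1+y)/y^2$ decreases on $[-1,\infty)$, with value $1$ at $-1$ and limit $1/2$ at $0$. If $v\ge0$ and $Z=\mathbb E_Pv>0$, then $\mathrm{KL}(vP/Z\,\|\,P)\le\mathbb E_P\psi(v)/Z$, with equality when $Z=1$.*

*Proof.* Taylor's formula gives $\psi(1+y)=y^2\int_0^1\frac{1-s}{1+sy}\,ds$. The divergence equals $(\mathbb E_P\psi(v)-\psi(Z))/Z$. ∎

**Fact A.4** (Harris, 1960). Increasing events $A_1,\dots,A_t$ of finitely many independent bits satisfy $\Pr[\bigcap_j A_j]\ge\prod_j\Pr[A_j]$.

**Fact A.5** (Montgomery-Smith, 1990). For a real vector $Q$ and $s>0$, let

$$N_s(Q)=\min\{\|Q'\|_1+s\|Q''\|_2:Q'+Q''=Q\}.$$

There is a universal $C_0\ge1$ such that a uniform sign vector $u$ satisfies $\Pr[\langle Q,u\rangle\ge N_s(Q)/C_0]\ge e^{-C_0s^2}/C_0$.

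## B Detailed Proofs

### B.1 Proof of Lemma 2.2

Let $P$ be the given distribution and let $n=\lceil4C_1d/\varepsilon^2\rceil$. Fix $\mathcal F$ and $D$ with $\mathrm{KL}(D\|P)\le\rho$. Since $\mathrm{KL}(D^n\|P^n)\le n\rho$, Facts A.1(b) and A.2(b) give

$$\Pr_{T\sim P^n}\bigl[\|U_T-D\|_{\mathcal F}\le\varepsilon/2\bigr]\ge\tfrac14e^{-2n\rho}.$$

This step is essentially Lemma 2.5 of da Cunha et al. (2024).

Let $\mathcal N$ be a maximal subset of the KL ball with pairwise $\ell_1$ distances above $\varepsilon/2$. A volume comparison gives $|\mathcal N|\le(5/\varepsilon)^M$. Every relevant class has at most $\Phi$ members, where $\Phi=\Phi_d(M)$ or $\Phi=2^d$. So there are at most $2^{M\Phi}$ nonempty classes.

Draw $\lceil4e^{2n\rho}M(\Phi+\ln(5/\varepsilon))\rceil$ independent samples $T\sim P^n$. A fixed pair $(\mathcal F,D)$ with $D\in\mathcal N$ is served by none of them with probability at most $e^{-M\Phi}(\varepsilon/5)^M$. Hence some outcome serves all such pairs. Every distribution in the ball is within $\ell_1$ distance $\varepsilon/2$ of $\mathcal N$, so the distributions $U_T$ of that outcome form a cover. ∎

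### B.2 Proof of Lemma 2.3

Let $\mathrm{KL}(D\|P)\le\varepsilon^2R$, and put $w=D/P$ on the support of $P$. All expectations are over $P$, so $\mathbb E\psi(w)\le\varepsilon^2R$. Define

$$v=\max\{0,\,1+(w-1)/\beta\},\qquad\kappa=\mathbb E(1-\beta-w)_+.$$

Then $1-\beta+\beta v=w+(1-\beta-w)_+$, and so $Z=\mathbb Ev=1+\kappa/\beta\ge1$. Let $D'=vP/Z$.

For $w\le1$, Claim A.3 gives $(1-\beta-w)_+\le(1-w)^2/(4\beta)\le\psi(w)/(2\beta)$. Thus $\kappa\le\varepsilon/4$, and

$$\|(1-\beta)P+\beta D'-D\|_1\le\kappa+\beta(Z-1)=2\kappa\le\varepsilon/2.$$

For $w\ge1$, Claim A.3 gives $\psi(v)\le\psi(w)/\beta^2$. For $w<1$, it gives

$$\psi(v)\le(v-1)^2\le(w-1)^2/\beta^2\le2\psi(w)/\beta^2.$$

Hence $\mathrm{KL}(D'\|P)\le2\varepsilon^2R/\beta^2=1/(2R)$.

For each $\mathcal F$, some $Q\in\mathcal Q$ therefore has $\|Q-D'\|_{\mathcal F}\le1/(4R)$. The mixture $(1-\beta)P+\beta Q$ is within $\beta/(4R)+\varepsilon/2=\varepsilon$ of $D$. The argument treats each class separately, so it also applies to covers for classes of cardinality at most $2^d$. ∎

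### B.3 Proof of Theorem 2.1

If $2\varepsilon R\le1$, Lemma 2.3 reduces the task to the parameters $(1/(4R),8R)$ in place of $(\varepsilon,R)$. We may thus assume $\varepsilon\ge1/(2R)$.

Lemma 2.2 with $M=m$ now proves the claim for classes of cardinality at most $2^d$. It also proves the general claim when $R\ge\ln m$, because then $\Phi_d(m)=e^{O(dR)}$. So assume $R<\ln m$. We may also assume $d\le m$.

Set

$$\rho=\varepsilon^2R,\quad\eta=\varepsilon/25,\quad r=\lceil\log_2(2m/\eta^2)\rceil,\quad k=\lceil d/\sqrt{\ln m}\rceil,\quad\Lambda=e^{1+2\rho/\eta}.$$

With $\ell=\ln\ln m$, we have $r=\log_2m+O(\ell)$, $\ln(r/\eta)=O(\ell)$ and $\ln\Lambda=O(R)$.

**The construction.** Let $P$ be the given distribution and $G=\mathbb F_2^r$. Choose $\sigma\colon G\to[m]$ with $|\sigma^{-1}(i)|\ge(2^r-m)P(i)$ for all $i$. This is possible because rounding up adds at most $m$ in total. The image $P'$ of $U_G$ under $\sigma$ satisfies $P'\ge(1-\eta^2/2)P$.

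Let $K=\lceil2(r+1)\Lambda/\eta^2\rceil$. Choose $g_1,\dots,g_K\in G$ on which every nontrivial character has average at most $\eta/\sqrt\Lambda$ in absolute value. As in Alon and Roichman (1994), a random choice works: by Hoeffding's inequality, it fails with probability at most $2^r\cdot2e^{-(r+1)}<1$. Define $\tau(v,j)=\sigma(v+g_j)$.

Let $V$ be the random multiset of Lemma 2.5, whose hypotheses hold because $k\le d\le m$. For each value of $V$, regard $V\times[K]$ as a set of $|V|K$ distinct points. Take a $(d,\eta,12\rho)$-cover for its uniform distribution from Lemma 2.2. Let $\mathcal Q$ consist of the images under $\tau$ of all members of all these covers.

**Correctness.** Fix $\mathcal F$ and $D$ with $\mathrm{KL}(D\|P)\le\rho$. Put $w(v)=D(\sigma(v))/P'(\sigma(v))$. For uniform $v\in G$,

$$\mathbb Ew=1,\qquad\mathbb E\psi(w)=\mathrm{KL}(D\|P')\le\rho+\eta^2\le2\rho.$$

Let $\bar w(v)=\frac1K\sum_jw(v+g_j)$. We show that $\bar w$ is nearly constant by the usual argument that expanders extract from sources of high entropy (Goldreich and Wigderson, 1997).

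Split $w=w_1+w_2$ with $w_2=w\mathbf 1_{\{w>\Lambda\}}$. Since $\psi(w)\ge w_2(\ln\Lambda-1)$, we have $\mathbb Ew_2\le\eta$. Also $\mathbb Ew_1^2\le\Lambda$. Averaging over the $g_j$ multiplies each nontrivial Fourier coefficient by at most $\eta/\sqrt\Lambda$ in absolute value. Therefore

$$\mathbb E|\bar w-1|\le\frac{\eta}{\sqrt\Lambda}\sqrt{\mathbb Ew_1^2}+2\,\mathbb Ew_2\le3\eta.$$

Define a distribution $\pi_v$ on $[K]$ by $\pi_v(j)=w(v+g_j)/(K\bar w(v))$ if $\bar w(v)\ge1/2$, and let $\pi_v$ be uniform otherwise. In the first case, $\sum_j|\pi_v(j)-w(v+g_j)/K|$ equals $|1-\bar w(v)|$. In the second, it is at most $1+\bar w(v)\le3|1-\bar w(v)|$.

The distribution giving $(v,j)$ mass $w(v+g_j)/(2^rK)$ has image $D$ under $\tau$. So if $D^*$ is the law of $\tau(v,j)$ for $v\sim U_G$ and $j\sim\pi_v$, then

$$\|D^*-D\|_1\le9\eta.\tag{3}$$

Let $D_V$ be the law on $V\times[K]$ of $v\sim U_V$ and $j\sim\pi_v$, and let $\tau D_V$ be its image. Claim A.3 gives $\mathrm{KL}(\pi_v\|U_{[K]})\le\frac2K\sum_j\psi(w(v+g_j))$ for every $v$. Since $\mathbb E\,U_V=U_G$,

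$$\mathbb E_V\,\mathrm{KL}(D_V\|U_{V\times[K]})=\mathbb E_{v\sim U_G}\mathrm{KL}(\pi_v\|U_{[K]})\le4\rho.\tag{4}$$

Independently of $V$, draw $J\colon G\to[K]$ with $J(v)\sim\pi_v$. For each $J$, the functions $f_J(v)=f(\tau(v,J(v)))$, $f\in\mathcal F$, form a class of VC-dimension at most $d$. Moreover,

$$\langle\tau D_V-D^*,f\rangle=\mathbb E_J\langle U_V-U_G,f_J\rangle.$$

Jensen's inequality and Lemma 2.5 give

$$\mathbb E_V\|\tau D_V-D^*\|_{\mathcal F}\le5\eta.\tag{5}$$

By (4), (5) and Markov's inequality, some value of $V$ satisfies both $\mathrm{KL}(D_V\|U_{V\times[K]})\le12\rho$ and $\|\tau D_V-D^*\|_{\mathcal F}\le15\eta$. Its cover contains a distribution within $\eta$ of $D_V$ on the class $\{f\circ\tau:f\in\mathcal F\}$. By (3), the image $Q\in\mathcal Q$ of that distribution satisfies

$$\|Q-D\|_{\mathcal F}\le\eta+15\eta+9\eta=\varepsilon.$$

**Size.** We have $|V|K\le dB$ for some $B\ge1$ with $\ln B=O((d/k)\ell+R)$. By Lemma 2.2 and Fact A.1(a), each inner cover has size $\exp(O(dR+(d^2/k)\ell))$. Multiplying by the number of values of $V$ gives

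$$\ln|\mathcal Q|\le k\ln m+O\bigl(dR+(d^2/k)\ell^3\bigr).$$

Both $(k-1)\ln m$ and $d^2/k$ are at most $d\min\{d,\sqrt{\ln m}\}$. Hence $\ln|\mathcal Q|\le\ln m+O(dR+\Delta)$. ∎

## C Lower Bound

Both hard instances have the following form.

1. The domain is $[2m]$, and $\mathcal D$ is uniform.
2. Each point $x$ has a uniform label $c(x)$ and bit vectors $\xi_1(x),\dots,\xi_p(x)$. All labels and bits are independent, and the bits may be biased.
3. Layer $i$ is a list $\mathcal H_i$ of hypotheses whose values at $x$ are fixed functions of $c(x),\xi_1(x),\dots,\xi_i(x)$.
4. On query $Q$, the weak learner returns the first hypothesis in $\mathcal H_1,\dots,\mathcal H_p,c$ with loss at most $1/2-\gamma$.

Since $c$ ends the list, this is always a $\gamma$-weak learner. Let $Y(x)$ be the vector of values at $x$ of all hypotheses in the $p$ layers.

**Lemma C.1.** *Suppose that the following hold for some $q>0$ and $\varepsilon\ge2/m$.*

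- *(a) For every $i$ and $Q$, there is an increasing event $A_{i,Q}$ of the bits $(\xi_i(x))_{x\in\operatorname{supp}Q}$, of probability at least $q$, on which $\mathcal H_i$ contains a valid answer to $Q$.*
- *(b) For every $x$, every rule predicting $c(x)$ from $Y(x)$ errs with probability at least $8\varepsilon$.*

*Then, for every learner with parallel complexity $(p,t)$, some outcome of the instance gives loss at least $\varepsilon$ with probability at least $q^{pt}/4$.*

*Proof.* By averaging, it suffices to prove the bound over the random instance, with the learner's coins and the sample points $S$ fixed.

Let $\mathcal G_0$ consist of the labels on $S$ and of $Y(x)$ for all $x\notin S$. Let $\mathcal G_i$ additionally contain $\xi_1,\dots,\xi_i$ on $S$. Then $\mathcal G_i$ determines the first $i$ layers on the whole domain.

Let $E_i$ be the event that $A_{j,Q}$ holds for every round $j\le i$ and every query $Q$ of that round. We claim that $\mathcal G_i$ determines whether $E_i$ holds and, if it does, determines all answers of the first $i$ rounds.

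This is trivial for $i=0$. Assume it for $i-1$. On $E_{i-1}$, the queries of round $i$ are determined by $\mathcal G_{i-1}$. They are supported on $S$, so their events $A_{i,Q}$ are determined by $\mathcal G_i$. If all these events hold, the answers lie in the first $i$ layers and can be identified from the labels on $S$. This proves the claim.

The bits $\xi_i$ on $S$ are independent of $\mathcal G_{i-1}$. By Fact A.4, $\Pr[E_i\mid\mathcal G_{i-1}]\ge q^t$ on $E_{i-1}$. Hence

$$\Pr[E_p\mid\mathcal G_0]\ge q^{pt}.\tag{6}$$

By Chebyshev's inequality, a sum of independent $[0,1]$-valued variables with mean at least $8$ reaches half its mean with probability at least $1/2$. We use this twice.

For $x\notin S$, let $\theta_x=\min_{b=\pm1}\Pr[c(x)=b\mid Y(x)]$. These variables are independent, there are at least $m$ of them, and each has mean at least $8\varepsilon$ by (b). So the event

$$F=\Bigl\{\sum_{x\notin S}\theta_x\ge4\varepsilon m\Bigr\}$$

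has probability at least $1/2$. It is determined by $\mathcal G_0$, so (6) gives $\Pr[F\cap E_p]\ge q^{pt}/2$.

Condition on a value of $\mathcal G_p$ in $F\cap E_p$. The learner's output is now fixed. The labels outside $S$ are independent, each with its law given $Y(x)$. The number of mistakes outside $S$ is thus a sum of independent indicators with mean at least $4\varepsilon m\ge8$. With probability at least $1/2$, it is at least $2\varepsilon m$, which is a loss of at least $\varepsilon$. ∎

*Proof of Theorem 1.2.* Take $C$ sufficiently large in terms of $C_0$. Whenever Lemma C.1 applies to an instance of VC-dimension at most $d$, we have $\delta\ge q^{pt}/4$. As $\delta\le1/16$, this gives

$$pt\ln(1/q)\ge\tfrac12\ln(1/\delta).\tag{7}$$

**Part 1.** Let $\beta=8C_0\gamma\le1/2$. Each layer consists of hypotheses $c\cdot u$, where the signs $u(x)$ are independent. They have mean $\beta$ for $R$ of the hypotheses and mean $0$ for another $\lfloor2^{d/2}\rfloor$. These signs are the bits $\xi_i(x)$.

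Since $pR\le e^{d/C}$, there are at most $2^d$ hypotheses, including $c$. In particular, the VC-dimension is at most $d$.

Let $A_{i,Q}$ be the event that some $u$ of layer $i$ has $\langle Q,u\rangle\ge2\gamma$. It is increasing. To bound its probability, we separate concentrated from spread queries, following Karbasi and Larsen (2024). Put $s^2=d/(10C_0)$.

If $N_s(Q)\ge2C_0\gamma$, then by Fact A.5 each unbiased $u$ succeeds with probability at least $e^{-d/10}/C_0$. All of them fail with probability at most $\exp(-e^{d/5})\le e^{-dR}$, using $d\ge C$ and $R\le e^{d/C}$.

Otherwise, $Q=Q'+Q''$ with $\|Q'\|_1\le2C_0\gamma$ and $\|Q''\|_2\le2C_0\gamma/s$. A biased $u$ satisfies

$$\langle Q,u\rangle\ge\beta-2\|Q'\|_1+\langle Q'',u-\beta\mathbf 1\rangle\ge4C_0\gamma+\langle Q'',u-\beta\mathbf 1\rangle.$$

It fails only if the last inner product is below $-2C_0\gamma$. By Hoeffding's inequality, this has probability at most $e^{-s^2/2}$, independently for the $R$ biased hypotheses.

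In both cases, (a) holds with $q=1-\pi$, where $\pi=e^{-dR/(20C_0)}\le1/2$.

For (b), let $P_+$ and $P_-$ be the laws of $Y(x)$ given $c(x)=1$ and $c(x)=-1$. Then $\sum\sqrt{P_+P_-}=(1-\beta^2)^{pR/2}$. By Cauchy–Schwarz, the least prediction error is

$$\tfrac12\sum\min\{P_+,P_-\}\ge\tfrac14(1-\beta^2)^{pR}\ge\tfrac14e^{-2\beta^2pR}\ge\tfrac14\sqrt\varepsilon\ge8\varepsilon.$$

Since $\ln(1/q)\le2\pi$ and $p\le e^{d/C}$, inequality (7) yields

$$t\ge\frac{\ln(1/\delta)}{4p\pi}\ge e^{dR/C}\ln(1/\delta).$$

**Part 2.** Let $\xi_i(x)\in\{0,1\}$ have mean $4\gamma$, and let $Z_i=\{x:\xi_1(x)=\dots=\xi_i(x)=0\}$. Layer $i$ consists of $h_i^+$ and $h_i^-$. Both equal $c$ outside $Z_i$. On $Z_i$, they equal $+1$ and $-1$, respectively.

No hypothesis errs on two points with different labels. Among points with the same label, the error sets are nested. Hence no pair of points is shattered, and the VC-dimension is at most $1$.

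The average of $\langle Q,c\,h_i^+\rangle$ and $\langle Q,c\,h_i^-\rangle$ is $1-Q(Z_i)\ge\langle Q,\xi_i\rangle$. We can therefore take $A_{i,Q}=\{\langle Q,\xi_i\rangle\ge2\gamma\}$. The variable $\langle Q,\xi_i\rangle$ lies in $[0,1]$ and has mean $4\gamma$, so (a) holds with $q=2\gamma$.

For $x\in Z_p$, the vector $Y(x)$ does not depend on $c(x)$. Every prediction rule thus errs with probability at least $\frac12(1-4\gamma)^p\ge\frac12\sqrt\varepsilon\ge8\varepsilon$, which is (b). Inequality (7) completes the proof. ∎

*Proof of Corollary 1.3.* Put $\varepsilon=m^{-\alpha/2}$ and $\delta'=\exp(-m^{1-3\alpha/4})$. For $C_\alpha$ large enough, we have $2/m\le\varepsilon\le1/C$ and $\delta'\le1/32$, and the bound (1) with failure probability $\delta'$ is below $\varepsilon$.

On an i.i.d. training set, the booster therefore has loss below $\varepsilon$ with probability at least $1-\delta-\delta'$. Moreover,

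$$\ln\frac1{\delta+\delta'}\ge\tfrac12\min\{\ln(1/\delta),\,m^{1-3\alpha/4}\}.$$

Part 1 now follows from part 1 of Theorem 1.2. For $\delta=0$, part 2 of that theorem gives $t\ge m^{1-3\alpha/4}/(2p\ln(1/\gamma))$. Since $p\le\gamma^{-1}\ln m$ and $m\ge(d/\gamma)^{C_\alpha}$, this is at least $m^{1-\alpha}$ for large enough $C_\alpha$. ∎
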